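# Exact Penalty Multipliers for Constraint Templates Grow as a Power of √N or at Least Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty methods for prediction+optimization move hard linear constraints into the objective, and need multipliers that are valid for every predicted objective. This paper determines how large those multipliers must be for every family of linear systems described by a finite *template*. A template lists types of variables, constraints and coefficients. Each kind of coefficient has a compact range excluding zero, and upper limits, possibly infinite, on how often it occurs in a row and in a column. We consider the worst case over feasible instances with $N$ nonzeros, arbitrary right-hand sides and unit-norm linear objectives. Either the least exact multiplier of each constraint type is $\Theta(N^{h/2})$ for an integer $h\ge0$, or some type needs $2^{\Omega(N)}$. Every $h$ occurs, and for rational templates both the case and the exponents are computable in polynomial time. As an application, take finitely many inequality patterns, applied freely to $n$ variables that may have bounds. Polynomial multipliers exist in exactly three cases: packing with difference constraints, covering with difference constraints, and two-variable inequalities with coefficients of equal magnitude. In all three, $O(\sqrt n)$ suffices.

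## 1 Introduction

Many decisions are made by solving a linear or quadratic program whose objective comes from a prediction model. Decision-focused learning trains that model through the program [2, 9, 17]. One way to do so is to replace each hard constraint by a hinge penalty, smooth the hinges, and differentiate the resulting unconstrained problem [12, 18].

Such a method must choose the multipliers of its penalties. If they are too small, the penalized problem prefers infeasible decisions. If they are too large, it is numerically stiff. The predicted objective changes throughout training, so a multiplier fixed in advance has to work for all objectives up to a given norm $E$.

Yan et al. [18] studied this requirement for non-negative constraint data in $n$ variables. For $Ax\le b$, $x\ge0$ with unit rows and smallest nonzero entry $a_{\min}$, they give the bound $O(n^{1.5}E/a_{\min})$. With general equalities, their bound involves an eigenvalue that they estimate on random data, which suggests order $n^{2.5}$. Their experiments use much smaller values, such as $5\sqrt n$, and they recommend multiplying by further factors of $\sqrt n$ when needed. They leave negative entries open. This raises a general question: which kinds of constraints can be softened with polynomial multipliers, and with which exponent?

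We answer it for every family of systems given by a finite template. The argument has three steps: 1) we record in a finite graph how moving one variable can force another to move; 2) under a condition on the cycles of this graph, we show that the worst instance is triangular; 3) we count paths in triangular instances. When the condition fails, we construct instances that need exponential multipliers.

Our contributions are the following. First, we classify the growth rates, with matching upper and lower bounds for every constraint type in the polynomial case (Theorem 2). The only polynomial rates are the integer powers of $\sqrt N$, where $N$ is the number of nonzeros. Second, for freely combined inequality patterns with variable bounds, we determine exactly which negative entries are admissible (Corollary 6). Finally, we improve the non-negative bound of [18] by a factor $n$, and classify the growth of the inverse matrices in its surrogate's Jacobian (Corollaries 7 and 8).

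## 2 Preliminaries

### 2.1 Constraint Templates

A **template** $\Gamma$ consists of finitely many *variable types*, *constraint types* and *terms*.

A constraint type is either *one-sided*, of the form $a^Tx\le b$, or *two-sided*, of the form $b'\le a^Tx\le b$. In the second form, equal or infinite right-hand sides are allowed. Every constraint type has at least one term.

Each term $e$ belongs to one constraint type and one variable type. It has a compact interval $I_e$ with $0\notin I_e$, possibly a single point, and two capacities $p_e,q_e\in\{1,2,\dots,\infty\}$.

An **instance** is a linear system with typed variables and typed constraints such that:

- every nonzero coefficient is labelled by a term $e$ of the matching types and lies in $I_e$;
- the label $e$ occurs at most $p_e$ times in any row and at most $q_e$ times in any column.

Right-hand sides are arbitrary. The *size* of an instance is its number of nonzeros. Capacities are only upper limits, so deleting an entry gives another instance. A missing entry has the same effect as a variable fixed at zero.

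Three examples follow. In each, variable bounds form further constraint types with a single term and $p=q=1$.

**Packing.** The system $Ax\le b$ with nonzero entries in $[a,1]$, $a>0$, has one term, with $p=q=\infty$.

**Network flow.** Conservation is a two-sided type with a head term $+1$ and a tail term $-1$. Both have $p=\infty$ and $q=1$.

**Scheduling with shared durations.** The constraints $x_i+d_k-x_j\le b$ have two variable types and three terms, each with $p=1$ and $q=\infty$.

### 2.2 Exact Multipliers

Let $P\neq\emptyset$ be the feasible set of an instance with matrix $A$. Let $\delta_i(x)\ge0$ be the amount by which $x$ violates constraint $i$. Softening replaces $\max_{x\in P}F(x)$ by the unconstrained maximization of
$$L(x)=F(x)-\sum_i\beta_i\,\delta_i(x).$$

Distances are Euclidean. Let $H_i(A)$ be the supremum of $\operatorname{dist}(x,P)/\delta_i(x)$ over all feasible right-hand sides and all $x$ that violate constraint $i$ only. The next lemma is the usual link between error bounds and exact penalties [10, 11], in the form we need.

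**Lemma 1.** *Let $E>0$.*

*(a) For every $x$, $\operatorname{dist}(x,P)\le\sum_iH_i(A)\,\delta_i(x)$.*

*(b) Let $F$ be concave on $\mathbb R^n$ and attain its maximum over $P$ at $x^*$. Suppose its supergradients at $x^*$ have norm at most $E$. If $\beta_i>EH_i(A)$ for all $i$, then $L$ and the constrained problem have the same maximizers.*

*(c) Suppose $\beta_i<EH_i(A)$ for some $i$. Then for some feasible right-hand side and some linear objective of norm $E$, an infeasible point has a larger value of $L$ than every feasible point.*

Part (b) covers linear and concave quadratic objectives with soft constraints. For a constraint type $r$, define
$$H_r(N)=\sup\{H_i(A):\ A\text{ comes from an instance of size at most }N,\ \text{row }i\text{ has type }r\}.$$
Thus $EH_r(N)$ is the threshold for a multiplier of type $r$ to be exact on all such instances.

## 3 Methodology

The idea is to follow the repair of one violated constraint. The repair moves a variable, which may break other constraints, whose repair moves further variables. A displacement can be copied to many variables, and many displacements can be added into one. Each change between copying and adding costs a factor $\sqrt N$.

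Section 3.1 makes this precise and states the main theorem. Sections 3.2 and 3.3 give the lemmas behind it. All proofs are in Appendix A.

### 3.1 The State Graph and the Classification

A list of terms *fits in a column* if they share a variable type and each term $e$ is listed at most $q_e$ times. It *fits in a row* if they share a constraint type and each $e$ is listed at most $p_e$ times.

A **state** is a pair $(f,\sigma)$ of a term and a direction $\sigma\in\{+1,-1\}$. If $f$ belongs to a one-sided type, we require $\sigma I_f<0$. The state describes a variable moved in direction $\sigma$ to repair a row in which it has label $f$.

There is an **arc** $(u,e,v)$ from $u=(g,\sigma)$ to $v=(f,\tau)$ through the term $e$ if:

- $g,e$ fit in a column and $e,f$ fit in a row;
- $\sigma I_e$ and $\tau I_f$ have opposite signs.

A *gain* of this arc is any number $|a/a'|$ with $a\in I_e$ and $a'\in I_f$. A gain of a walk is a product of gains of its arcs, chosen independently at each step. An arc or state is *recurrent* if it lies on a directed cycle.

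The arc $(u,e,v)$ is called:

- **spreading** if $q_e=\infty$, or there is a recurrent arc $(u,e',v')$ such that $g,e,e'$ fit in a column;
- **gathering** if $p_e=\infty$, or there is a recurrent arc $(u',e',v)$ such that $e,e',f$ fit in a row;
- **dense** if $p_e=q_e=\infty$ and neither $u$ nor $v$ is recurrent.

The template is **tame** if both conditions below hold, and **wild** otherwise.

1. Every gain of every closed walk equals $1$.
2. No strongly connected component contains both a spreading arc and a gathering arc. The two may be the same arc.

Along a walk, select from left to right a spreading arc, then a gathering arc, then a spreading arc, and so on. Each selection must come strictly after the previous one, except that a non-dense arc selected as spreading may be selected again as gathering. If the walk ends in a recurrent state, that state may serve as a final spreading selection.

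The **height** of the walk is the largest possible number of selections. Let $h_r$ be the largest height of a walk, possibly without arcs, that starts in a state whose term belongs to type $r$.

**Theorem 2 (Classification).** *Let $\Gamma$ be a template. All implied constants depend only on $\Gamma$.*

*(a) If $\Gamma$ is tame, then for every constraint type $r$, the number $h_r$ is finite and*
$$H_r(N)=\Theta\big(N^{h_r/2}\big).$$

*(b) If $\Gamma$ is wild, then $H_r(N)\ge2^{\Omega(N)}$ for some $r$.*

*(c) If the intervals have rational endpoints, then tameness and, in the tame case, all $h_r$ are computable in time polynomial in the description of $\Gamma$.*

*(d) Every integer $h\ge0$ occurs as some $h_r$ of a tame template.*

*If all $p_e$ are finite, then (a) and (b) also hold when instances are measured by their number of variables.*

In the wild case, changing the shape of the penalty does not help. After scaling, there is a point at distance $1$ from $P$ that violates one constraint, by only $2^{-\Omega(N)}$. Any exact penalty $\sum_i\phi_i(\delta_i(x))$ with $\phi_i(0)=0$ must therefore be exponentially steep.

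### 3.2 Reduction to Triangular Instances

A **cascade** is a square lower triangular instance matrix $(a_{jk})$ with nonzero diagonal, together with directions $\sigma_j$, such that:

- the label of $a_{jj}$ and the direction $\sigma_j$ form a state;
- every row after the first has an off-diagonal nonzero;
- for each off-diagonal nonzero, $\sigma_ka_{jk}$ and $\sigma_ja_{jj}$ have opposite signs.

The *type* of the cascade is the type of its first row. Its **response** $T$ is given by
$$T_1=\frac1{|a_{11}|},\qquad T_j=\frac1{|a_{jj}|}\sum_{k<j}|a_{jk}|\,T_k\quad(j>1).\tag{1}$$

A general instance has feedback, and a constraint can share its repair among several variables. The following lemma is the main step. It shows that in a tame template neither feature increases the worst case.

**Lemma 3 (Triangular instances are extremal).**

*(a) In any template, a cascade of type $r$ and size at most $N$ satisfies $\|T\|_2\le H_r(N)$.*

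*(b) In a tame template, $H_i(A)$ is at most the largest $\|T\|_2$ over cascades that start with row $i$ and are obtained from $A$ by deleting rows, columns and entries and reordering.*

So for tame templates, $H_r(N)$ equals the supremum of $\|T\|_2$ over cascades of type $r$ and size at most $N$.

### 3.3 The Growth of Cascades

The response is a weighted count of paths. We bound this count by cutting each path where spreading is followed by gathering.

**Lemma 4.** *In a tame template, every cascade of type $r$ and size at most $N$ has $\|T\|_2=O(N^{h_r/2})$.*

The matching constructions copy a displacement at each selected spreading arc, and add up the copies at each selected gathering arc.

**Lemma 5.** *A tame template has cascades of type $r$ and size at most $N$ with $\|T\|_2=\Omega(N^{h_r/2})$. A wild template has cascades of some fixed type and size at most $N$ with $\|T\|_2\ge2^{\Omega(N)}$.*

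## 4 Applications

### 4.1 Standard Models

Table 1 applies Theorem 2 to several models, each with variable bounds.

| Model | Feature of the state graph | Least multiplier for $E=1$ |
|---|---|---|
| Packing | A single arc, which is dense | $\Theta(1)$ for rows, $\Theta(\sqrt N)$ for bounds |
| Network flow | Cycles, but no spreading arc | $\Theta(\sqrt N)$ |
| Scheduling with shared durations | A duration enters a cycle by an arc that both spreads and gathers | $\Theta(N^{3/2})$ for duration bounds, otherwise $\Theta(\sqrt N)$ |
| Flow with a gain factor other than $1$ | A cycle of gain other than $1$ | $2^{\Omega(N)}$ |
| Two-commodity flow | Shared capacities add a spreading arc to a component with gathering arcs | $2^{\Omega(N)}$ |

*Table 1: Worst-case exact multipliers.*

### 4.2 Negative Entries and Equalities

A *pattern* is a list $(a_1,\dots,a_k)$ of nonzero reals. Fix a finite set of patterns. Consider all feasible systems in $n$ variables made of variable bounds and inequalities $a_1x_{i_1}+\dots+a_kx_{i_k}\le b$, where the indices are distinct but otherwise arbitrary. A *difference* is a pattern $(c,-c)$.

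**Corollary 6.** *Suppose the patterns of length at least two satisfy one of these conditions:*

1. *each is positive or a difference;*
2. *each is negative or a difference;*
3. *each consists of two entries of equal magnitude.*

*Then a multiplier $O(E\sqrt n)$ is exact for all these systems. This order is necessary if some pattern has length at least two. If none of the conditions holds, a multiplier $E\,2^{\Omega(n)}$ is necessary.*

This answers the question about negative entries in [18] for freely combined patterns. Once a packing pattern with three variables is present, the only patterns with a negative entry that keep the multiplier polynomial are bounds and differences.

For non-negative matrices, Lemma 3 also gives explicit constants. Write $z_+=\max(z,0)$.

**Corollary 7.** *Let $A\ge0$ have smallest nonzero entry $a_{\min}$, and let $\Delta\ge1$ bound the ratio of any two nonzeros in the same row. If $P=\{x\in\mathbb R^n:Ax\le b,\ x\ge0\}$ is nonempty, then*
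$$\operatorname{dist}(x,P)\le\frac{\|(Ax-b)_+\|_1}{a_{\min}}+\sqrt{1+(n-1)\Delta^2}\;\|(-x)_+\|_1 .$$
*The second constant is attained for every $n$ and $\Delta$.*

For unit rows we may take $\Delta=1/a_{\min}$. Any $\beta>E\sqrt n/a_{\min}$ is then exact, which improves Theorem 3 of [18] by a factor $n$. For binary rows, normalized or not, any $\beta>E\sqrt n$ is exact.

With equalities, non-negativity no longer gives a polynomial bound. Consider maximizing $u_k$ over non-negative variables subject to
$$u_1\le1,\qquad u_i+v_i=2,\quad u_i+w_i=2,\quad v_i+w_i+u_{i+1}=3\qquad(1\le i<k).$$
The equalities give $u_i-1=2^{i-1}(u_1-1)$, so the optimum is $1$. Setting $u_1=1+2^{1-k}$ gives $u_k=2$ and violates only $u_1\le1$. This bounded system has a binary matrix and $3k-2$ variables, and it needs $\beta\ge2^{k-1}$. The empirical order $n^{2.5}$ in [18] therefore does not extend to the worst case.

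### 4.3 The Smoothed Surrogate and Its Jacobian

The surrogate of [18] replaces $z_+$ by a function $S(z)$. It equals $K(z+\frac1{4K})^2$ for $|z|\le\frac1{4K}$ and $z_+$ elsewhere. Let $L_K$ be $L$ with this replacement made in the penalties.

Suppose the objective is $\theta^Tx$ and all multipliers equal $\beta$. Suppose also that the constraints on the quadratic segment lie in its interior and form a nonsingular square matrix $A_J$. Then $\partial x/\partial\theta=(A_J^T\Lambda A_J)^{-1}$, where $\Lambda$ is diagonal with entries $2K\beta$ or $4K\beta$. The spectral norm of the Jacobian is thus $\Theta(\|A_J^{-1}\|^2/(K\beta))$.

**Corollary 8.**

*(a) Let $F$ be as in Lemma 1(b), let $\beta_i\ge2EH_i(A)$ for all $i$, and put $\eta=\sum_i\beta_i/(8K)$. Every maximizer $x_K$ of $L_K$ satisfies $\operatorname{dist}(x_K,P)\le\eta/E$ and $F(x_K)\ge F(x^*)-\eta$.*

*(b) Let $\Gamma^\pm$ be $\Gamma$ with every constraint type made two-sided. Consider the supremum of the column norms of $A_J^{-1}$, over nonsingular square instance matrices $A_J$ of size at most $N$. If $\Gamma^\pm$ is tame with largest height $h$, this supremum is $\Theta(N^{h/2})$. Otherwise it is at least $2^{\Omega(N)}$.*

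By (a), a polynomial $K$ gives inverse-polynomial accuracy on every tame template. By (b), multipliers and gradients are governed by different graphs. For the packing pattern $(1,1,1)$, $\Gamma$ is tame but $\Gamma^\pm$ is wild. Multipliers of order $\sqrt n$ are then exact, although the inverse matrices in the Jacobian can be exponentially large.

## 5 Related Work

**Penalties in differentiable optimization.** OptNet [2] and the method of Wilder et al. [17] differentiate optimality conditions, whereas Yan et al. [18] differentiate a smoothed exact penalty. Linghu et al. [12] use a softplus penalty and take its multipliers from the dual solution of each solved instance. Our results concern multipliers that are valid over a whole family.

**Error bounds and condition numbers.** The constants $H_i(A)$ are row-wise versions of Hoffman's constant [11]. Peña et al. [13] characterize that constant for a given matrix, and Chaudhry et al. [5] bound it for systems from sparse regression. Circuit imbalances give further proximity bounds [6, 8]. They already imply polynomial bounds for network matrices and unit two-variable systems. They do not depend on the directions of the inequalities, so they do not separate packing from mixed packing and covering. Exponentially ill-conditioned binary matrices are classical [1], and exponential circuit imbalance has recently been shown for particular formulations [3, 4].

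**Dichotomy theorems.** Classifying problems by their allowed constraints goes back to Schaefer [14]. The three classes in Corollary 6 resemble the implicative hitting set and bijunctive classes that arise in Boolean robust satisfiability [7]. Products of gains around cycles are a standard tool for two-variable inequalities [15] and for rescaling [6]. Our path counting is in the spirit of the polynomial and exponential degrees of ambiguity of finite automata [16].

In comparison, earlier conditioning results treat one matrix or one class at a time. To our knowledge, Theorem 2 is the first classification of growth rates over all templates, and the reduction in Lemma 3(b) is new.

## 6 Conclusion

For every finite template, the worst-case exact multipliers grow as integer powers of $\sqrt N$, or at least one grows exponentially or faster. A finite graph determines the case and the exponents.

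Two directions remain open. One is to restrict right-hand sides as well as coefficients. The other is to restrict how constraints are connected globally, as in time-indexed models. Either restriction can make a subfamily of a wild template better conditioned than its worst case.

## A Mathematical Proofs

Throughout, $s$ is the number of states and $[\cdot]$ is an indicator. We use three facts about walks in the state graph.

- A walk has fewer than $s$ non-recurrent arcs, and visits each non-recurrent state at most once.
- In a tame template, all gains of walks lie between two positive constants. Removing closed subwalks preserves the gain and leaves fewer than $s$ arcs.
- In a tame template, heights are at most $3s$. There is at most one selected arc inside each component, at most two selections on each non-recurrent arc, and at most one final state.

### A.1 Lemma 1

*Proof.* (a) Relax each violated right-hand side just enough to make $x$ feasible. Restore the constraints one at a time, projecting onto the new feasible set after each step. All these sets contain $P$.

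When constraint $i$ is restored, the current point violates only that constraint, and by at most $\delta_i(x)$. It therefore moves by at most $H_i(A)\delta_i(x)$. Summing over $i$ gives the claim.

(b) By optimality, $F$ has a supergradient $\theta$ at $x^*$ with $\theta^T(z-x^*)\le0$ for all $z\in P$. Taking $z$ to be the projection of $x$ gives
$$F(x)\le F(x^*)+E\operatorname{dist}(x,P).\tag{2}$$
By (a), every infeasible $x$ has $L(x)<F(x^*)$. On $P$ we have $L=F$.

(c) Choose a feasible right-hand side and a point $x$ that violates only constraint $i$, with $E\operatorname{dist}(x,P)>\beta_i\delta_i(x)$. Let $\bar x$ be its projection, and put $\theta=E(x-\bar x)/\|x-\bar x\|_2$. Then $\bar x$ maximizes $\theta^Tz$ over $P$, and $L(x)>L(\bar x)$. ∎

### A.2 Lemma 3

*Proof of (a).* Put $z_j=\sigma_jx_j$. By the sign conditions on a cascade, we can choose right-hand sides so that its constraints read
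$$|a_{jj}|z_j\ge[j=1]+\sum_{k<j}|a_{jk}|z_k .$$
For a one-sided row this is the permitted side, because $\sigma_ja_{jj}<0$.

The point $z=T$ is feasible, and by induction every feasible point has $z\ge T$. The origin violates only the first constraint, by $1$. Its distance from the feasible set is $\|T\|_2$. ∎

*Proof of (b).* Let $x$ violate only constraint $i_0$. After scaling, the violation is $1$. Let $\bar x$ be the projection of $x$ onto $P$. The optimality conditions give
$$x-\bar x=\sum_{i\in R}y_i\,\omega_i\,a_i,\qquad y_i>0.$$
Here every constraint in $R$ is tight at $\bar x$, on its upper side if $\omega_i=1$ and on its lower side if $\omega_i=-1$.

Let $V$ be the set of variables that move. For $j\in V$, write $\bar x_j-x_j=\sigma_jt_j$ with $t_j>0$. Define $W_{ij}=-\omega_ia_{ij}\sigma_j$ for $i\in R$ and $j\in V$. Then
$$W^Ty=t>0,\qquad (Wt)_i\le[i=i_0].\tag{3}$$

Say that $j$ *helps* $i$ if $W_{ij}>0$, and *hurts* $i$ if $W_{ij}<0$. By (3), every variable in $V$ helps some constraint.

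Let $D$ be the bipartite digraph with an edge $i\to j$ when $j$ helps $i$, and an edge $j\to i$ when $j$ hurts $i$. An edge $i\to j$ with label $f$ determines the state $(f,\sigma_j)$. Three consecutive edges $i\to k\to i'\to j$ determine an arc of the state graph. The same holds for the reverse of $D$, with directions $-\sigma_j$, because negating all directions exchanges helping and hurting.

**Step 1.** *No strongly connected subgraph $C$ of $D$ has both a variable with two incoming edges and a constraint with two outgoing edges.*

Suppose it does, and reverse $C$. Any two paths in the reversed graph lie on a common closed walk. So all arcs determined by the reversed graph lie inside one component of the state graph.

In the reversed graph, some variable has an incoming edge and two outgoing edges. These are three different entries of one column. They extend to two recurrent arcs with the same tail, and these arcs are spreading.

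Likewise, some constraint has two incoming edges and an outgoing edge. They extend to two recurrent arcs with the same head, and these arcs are gathering. This contradicts tameness.

**Step 2.** *The set $V$ can be ordered so that each $j$ helps a constraint $\rho(j)$ whose hurting variables all precede $j$.*

List variables greedily, and suppose the process stops with a nonempty set $U$ unlisted. Then every constraint helped by a member of $U$ is also hurt by a member of $U$.

Consider the subgraph of $D$ induced by $U$ and these constraints. Every node in it has a predecessor. Let $C$ be a strongly connected component of this subgraph that no edge of the subgraph enters. Then $C$ contains a cycle, and it contains every constraint helped by one of its variables.

Give an edge $j\to i$ the factor $|W_{ij}|$, and an edge $i\to j$ the factor $1/|W_{ij}|$. The product around a closed walk of $C$ is a gain of a closed walk in the state graph, so it equals $1$. Hence there are positive weights $w$ on the nodes of $C$ such that
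$$w_i=|W_{ij}|\,w_j\quad\text{whenever constraint $i$ and variable $j$ are adjacent in }C.$$

We now construct a nonzero $z\ge0$ with $Wz\le0$. By Step 1, one of two cases holds.

- *Every constraint of $C$ has exactly one outgoing edge in $C$.* Let $z=w$ on the variables of $C$, and $z=0$ elsewhere. For $i\in C$, the sum $(Wz)_i$ has exactly one positive term, equal to $w_i$, and at least one term $-w_i$. For $i\notin C$, it has no positive term.
- *Every variable of $C$ has exactly one incoming edge in $C$, and hence in $D$.* Take a simple cycle in $C$. Let $z=w$ on its variables, and $z=0$ elsewhere. Each of these variables helps only its predecessor on the cycle. So for $i$ on the cycle, $(Wz)_i$ again has exactly one positive term $w_i$ and at least one term $-w_i$. For other $i$, it has no positive term.

In both cases $0\ge y^TWz=t^Tz>0$, a contradiction.

**Step 3.** *Each constraint can assign its whole repair to one variable.*

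Let $J_i=\{j:\rho(j)=i\}$. Dropping the other helping variables from (3) gives
$$m_i:=\sum_{j\in J_i}W_{ij}t_j\le[i=i_0]+\sum_{k\text{ hurts }i}|W_{ik}|\,t_k.\tag{4}$$
Independently for each nonempty $J_i$, choose one $j\in J_i$, with probability $W_{ij}t_j/m_i$.

Define $T$ in the order of Step 2. Set $T_j=0$ if $j$ is not chosen. Otherwise, with $i=\rho(j)$, set
$$T_j=\frac1{W_{ij}}\Big([i=i_0]+\sum_{k\text{ hurts }i}|W_{ik}|\,T_k\Big).$$

Every $k$ that hurts $i$ precedes all of $J_i$, so $T_k$ is independent of the choice made in $J_i$. Induction and (4) give
$$\mathbb E\,T_j=\frac{t_j}{m_i}\Big([i=i_0]+\sum_{k\text{ hurts }i}|W_{ik}|\,\mathbb E\,T_k\Big)\ge t_j .$$
By convexity of the norm, some outcome has $\|T\|_2\ge\|t\|_2=\operatorname{dist}(x,P)$.

In that outcome, keep the variables with $T_j>0$ and their rows $\rho(j)$, which are distinct. In row $\rho(j)$, keep only the entry of $j$ and the entries of kept variables that hurt the row.

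The resulting matrix is lower triangular. Its first row must be $i_0$. Every other row has an off-diagonal entry, since otherwise its $T_j$ would be zero. It is therefore a cascade, and its response consists of the positive entries of $T$. ∎

### A.3 Lemma 4

*Proof.* View the cascade as an acyclic digraph on its variables, with an edge $k\to j$ for each off-diagonal nonzero $a_{jk}$. Each vertex has a state, and each edge determines an arc. An edge is called recurrent, spreading, gathering or dense when its arc is.

By (1), $T_j/T_1$ is the sum of the gains of the paths from $1$ to $j$. So $T_j$ is at most a constant times the number of these paths.

**Step 1.** *From any vertex there are $O(1)$ maximal paths of non-spreading edges. Into any vertex there are $O(1)$ maximal paths of non-gathering edges.*

The number of non-spreading edges leaving a vertex is at most the sum of the finite $q_e$. If there are two or more, none of them is recurrent. Indeed, any two of them and the diagonal entry lie in one column, so a recurrent one would make the others spreading.

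A non-spreading path thus has a choice only when it takes a non-recurrent edge, which happens fewer than $s$ times. The second assertion follows in the same way, going backwards and using rows.

**Step 2.** Call a path *plain* if it consists of non-spreading edges, then at most one dense edge, then non-gathering edges. Any part may be empty. *There are $O(1)$ plain paths between two given vertices.*

Extend the first part to a maximal non-spreading path $\pi^+$ from the start. Extend the last part backwards to a maximal non-gathering path $\pi^-$ into the end. By Step 1, we may fix $\pi^+$ and $\pi^-$.

Suppose there is a dense edge. It joins a vertex of $\pi^+$ to a vertex of $\pi^-$, and both have non-recurrent states. This leaves at most $s^2$ possibilities.

Otherwise the path is a prefix of $\pi^+$ followed by a suffix of $\pi^-$. Take the junction as early as possible. Unless it is the first vertex of $\pi^+$ or of $\pi^-$, the two paths enter it by different edges. The edge of $\pi^-$ is not gathering, so the edge of $\pi^+$ is not recurrent. This leaves at most $s+2$ possibilities.

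**Step 3.** Take any path from vertex $1$ and find its first spreading edge. Mark the first gathering edge at or after it, or strictly after it if the spreading edge is dense. Repeat from the head of the marked edge for as long as possible.

Deleting the marked edges leaves plain paths. If $k$ edges are marked, the corresponding walk has height at least $2k$, so $2k\le h_r$. There are at most $N^k$ choices of marked edges. By Step 2, $O(N^k)$ paths with $k$ marks end at any given vertex.

If $2k+1\le h_r$, these paths contribute to $T$ a vector with at most $N$ entries, each $O(N^k)$. Its norm is $O(N^{k+1/2})=O(N^{h_r/2})$.

If $2k=h_r$, the last piece has no spreading edge and ends in a non-recurrent state, since otherwise the height would exceed $h_r$. By Step 1, only $O(1)$ such pieces start at a given vertex. So there are $O(N^k)$ such paths in total, over all end vertices. Their contribution has $\ell_1$ norm, and hence Euclidean norm, $O(N^{h_r/2})$.

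Summing over the boundedly many values of $k$ proves the lemma. ∎

### A.4 Lemma 5

*Proof.* A cascade can start in any state, with a single entry. To *follow* an arc $(u,e,v)$ from a variable in state $u$, append a row containing that variable with label $e$ and a new variable in state $v$. This is always possible if the old variable has so far only its diagonal entry. The response is multiplied by a gain of the arc, and any gain can be chosen.

**A closed walk of gain other than $1$.** Write its arcs as $((g_i,\sigma_i),e_i,(g_{i+1},\sigma_{i+1}))$, with cyclic indices. Then the triples
$$\big((e_{i+1},-\sigma_{i+1}),\ g_{i+1},\ (e_i,-\sigma_i)\big)$$
are also arcs, because the fitting and sign conditions are the same. Each $(e_i,-\sigma_i)$ is a state: in a one-sided type, $\sigma_{i+1}I_{g_{i+1}}<0$ forces $\sigma_iI_{e_i}>0$.

These arcs form a closed walk with the reciprocal gain. So some closed walk has a gain above $1$. Following it $\Omega(N)$ times gives a response $2^{\Omega(N)}$.

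From now on, assume that all closed walks have gain $1$. Fix one coefficient in each interval, and an integer $M\ge2$.

**Copying.** Let $(u,e,v)$ be spreading. Take a variable in state $u$ that has only its diagonal entry. We create $M$ *slots*, meaning places for a new entry with label $e$, in columns that all have the response of this variable.

Suppose a recurrent arc $(u,e',v')$ as in the definition of spreading exists. Follow a cycle beginning with that arc $M-1$ times. The $M$ variables at the ends of the laps, including the starting variable, have state $u$ and equal responses. Each has used only the labels $g$ and possibly $e'$, so each has room for $e$.

If no such arc exists, then $q_e=\infty$, and we take all $M$ slots in the original column. In this case $u$ is not recurrent, because with $q_e=\infty$ any recurrent arc leaving $u$ would qualify.

**Adding.** Let $(u,e,v)$ be gathering. Suppose we have $M$ slots for $e$, on variables in state $u$ with a common response $\tau$. Let $\gamma$ be the gain of the arc. We create one new variable in state $v$ with response $M\gamma\tau$.

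Suppose a recurrent arc $(u',e',v)$ as in the definition of gathering exists. Follow $(u,e,v)$ from the first slot. Then follow a cycle ending with $(u',e',v)$ a total of $M-1$ times, and put one further slot into the last row of each lap. The labels $e,e',f$ fit in that row. Each lap adds $\gamma\tau$ to the response.

If no such arc exists, then $p_e=\infty$ and $v$ is not recurrent. We put all $M$ slots into one new row. This requires them to lie in different columns.

**Combining the operations.** Fix a walk with a selection sequence as in the definition of height. Start with one variable, and maintain a set of current variables. They have equal responses and only their diagonal entries. Treat each arc $(u,e,v)$ in two stages.

1. If the arc is selected as spreading, there is one current variable, and we copy it to get $M$ slots. Otherwise take one slot from each current variable.
2. If the arc is selected as gathering, there are $M$ slots, and we add them into one new current variable. Otherwise follow the arc separately from each slot, and make the new variables current.

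The slots can share a column and be sent to a single row only if the arc is selected in both roles, $p_e=q_e=\infty$, and neither end is recurrent. Such an arc is dense, so this selection is excluded.

If the final state is selected, follow a cycle through it $M-1$ times. This gives $M$ variables with equal responses.

The cascade has size $O(M)$. After $2k$ selections, one variable has response $\Omega(M^k)$. After $2k+1$ selections, $M$ variables do. So $h$ selections give $\|T\|_2=\Omega(M^{h/2})$. Taking $M$ proportional to $N$ proves the tame case.

Finally, suppose a component contains a spreading arc and a gathering arc. Take a closed walk through the first and then the second, and apply the construction with these two selections and $M=2$. It adds $O(1)$ entries and ends with one current variable, in the starting state, with twice the starting response. Repeating this $\Omega(N)$ times completes the wild case. ∎

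### A.5 Theorem 2

*Proof.* Parts (a) and (b) follow from Lemmas 3, 4 and 5.

If all $p_e$ are finite, a cascade with $n$ variables has size between $n$ and $O(n)$. The cascade in Lemma 3(b) has no more variables than the original instance. This gives the statement in terms of the number of variables.

(c) The state graph has polynomial size, and its components determine which arcs are spreading, gathering or dense. The gain condition holds exactly when every recurrent arc has a unique gain, and on each component these gains have the form $w_v/w_u$ for positive weights $w$. We test this by propagating weights along a spanning tree.

For heights, take two copies of each state, recording whether the next selection is spreading or gathering. Give each permitted transition a length equal to its number of selections. In a tame template this graph has no cycle of positive length. So $h_r$ is found by a longest path computation, with one extra unit for a permitted final selection.

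(d) Take variable types $0,\dots,h$, with a lower bound on type $0$. For $1\le k\le h$, add the constraint type
$$x^{(k-1)}-x^{(k)}\le b\quad(k\text{ odd}),\qquad\qquad \sum x^{(k-1)}-x^{(k)}\le b\quad(k\text{ even}).$$
The positive term has $q=\infty$ for odd $k$ and $p=\infty$ for even $k$. All other capacities are $1$.

The state graph is acyclic, so the template is tame. From the bound, the $h$ arcs between upward states are alternately only spreading and only gathering. A walk can leave this chain only by replacing one of its gathering arcs with a gathering arc into a downward state. Arcs leaving downward states end in downward states, and are neither spreading nor gathering. The lower bound type therefore has height exactly $h$. ∎

### A.6 Corollary 6

*Proof.* Use one variable type, and one one-sided constraint type for each pattern, including $(1)$ and $(-1)$. Each position of a pattern is a term with $p=1$ and $q=\infty$.

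Every system in the corollary is an instance. Conversely, the missing entries of a cascade can be filled with $O(n)$ new variables fixed at zero by bounds. So Theorem 2 applies in both directions.

All arcs are spreading. For distinct positions $e,f$ of a pattern, an arc through $e$ leads to $(f,-\operatorname{sgn}a_f)$ from every state with direction $\operatorname{sgn}a_e$. A gathering arc requires a recurrent arc through a pattern of length at least three.

In case 1, differences preserve the direction and have gain $1$. Positive patterns change the direction from $+$ to $-$, and nothing changes it back. So only arcs through differences can be recurrent. Case 2 is symmetric. In case 3, all gains are $1$ and no pattern has length three or more.

In each case the template is tame and has no gathering arc, so all heights are at most $1$. If some pattern has length at least two, a spreading arc leaves a bound state, and the height $1$ is attained.

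Conversely, suppose the template is tame. Positions $e,f$ of opposite signs in a pattern give a loop of gain $|a_e/a_f|$, so $|a_e|=|a_f|$. A mixed-sign pattern of length at least three has two positions $e,e'$ of one sign and a position $f$ of the other. The two resulting loops are gathering, which contradicts tameness. So every mixed-sign pattern is a difference.

If cases 1 and 2 both fail, there are both positive and negative patterns of length at least two. Take any positive one with positions $e\ne f$, and any negative one with positions $e'\ne f'$. They give a cycle between $(f,-1)$ and $(f',+1)$, with gain
$$|a_e/a_f|\cdot|a_{e'}/a_{f'}|=1.$$
Exchanging $e$ and $f$ shows that both factors equal $1$. A third position in either pattern would give a second recurrent arc into the same state, and hence a recurrent gathering arc. So case 3 holds. ∎

### A.7 Corollary 7

*Proof.* The system is an instance of the packing template. Its state graph has a single arc, from the state of the lower bound to the state of the packing term, so it is tame.

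A cascade that starts with a packing row has one variable, with $T_1\le1/a_{\min}$. A cascade that starts with a lower bound has $T_1=1$. Each of its other variables has only the first as a predecessor, so its response is at most $\Delta$. Lemmas 3(b) and 1(a) give the inequality.

For sharpness, take the constraints $\Delta x_1+x_j\le\Delta$ for $2\le j\le n$, and the point with $x_1=-1$ and $x_j=2\Delta$. It violates only $x_1\ge0$, by $1$. Its projection is $(0,\Delta,\dots,\Delta)$, at distance $\sqrt{1+(n-1)\Delta^2}$. ∎

### A.8 Corollary 8

*Proof.* (a) We have $0\le S(z)-z_+\le1/(16K)$, and each constraint contributes at most two hinges. Hence $L-\eta\le L_K\le L$, and
$$F(x_K)\ge L(x_K)\ge L_K(x_K)\ge L_K(x^*)\ge F(x^*)-\eta .$$
By (2) and Lemma 1(a), $L(x_K)\le F(x^*)-E\operatorname{dist}(x_K,P)$. Combining these inequalities gives the distance bound.

(b) Let $\mathbf e_i$ be the $i$th unit vector. Column $i$ of $A_J^{-1}$ is the only solution of $A_Jx=\mathbf e_i$. This system is an instance of $\Gamma^\pm$, and the origin violates one of its constraints, by $1$. Theorem 2(a) gives the upper bound.

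Conversely, the matrix of a cascade of $\Gamma^\pm$ is a nonsingular instance matrix of $\Gamma$. By (1), the first column of its inverse equals $T$ up to signs. Lemma 5 gives both lower bounds. ∎
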